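\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Best constants in second modulus estimates for Weierstrass-type operators and their confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least constant $C$ in the uniform estimate $|\E f(x+hW)-f(x)|\le C\omega_2(f;h)$, where $\omega_2$ is the second modulus of smoothness. For the Weierstrass operator, in which $W$ is standard normal, it equals $\frac12+\sum_{j\ge1}P(|W|>j)=0.86557\ldots$ For the Steklov operators of orders $2$, $3$, and $4$, it equals $3/4$, $7/8$, and $95/96$. For large order $m$, it exceeds $m/6+5/24$ by a term of exact order $(m\log m)^{-1/2}$. An example shows that, with any constant below the best one in the bias term, the coverage of the confidence bands of Adell, Alcal\'a, and Sang\"uesa can tend to zero. We also consider the least $\Lambda(a)$ such that $\omega_2(f,I;ah)\le\Lambda(a)\omega_2(f,I;h)$ on every interval $I$. It coincides with the least expected duration of a fair game with limited stakes, and
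$\Lambda(a)=a^2+2\tau(a)-\{a\}(1-\{a\})+O(a^{-1}\log a)$, as $a\to\infty$, where $\tau$ is Takagi's nowhere differentiable function.
\end{abstract}

\noindent 2020 Mathematics subject classification: Primary: 41A44, 41A36; secondary: 62G15, 26A27, 60G40

\medskip
\noindent{\it Key words and phrases}: best constant, second modulus of smoothness, Weierstrass operator, Steklov operator, Takagi function, confidence band

\section{Introduction}

A nonasymptotic confidence band built on a kernel estimator needs a numerical bound for the bias. Adell, Alcal\'a, and Sang\"uesa \cite{AAS} obtain such bounds from approximation theory. Following \cite{AS}, they start with the dilation inequality
\begin{equation}
\omega_2(f,I;ah)\le\lceil a\rceil^2\omega_2(f,I;h) \label{dil}
\end{equation}
for the second modulus of smoothness on an interval $I$. For a symmetric random variable $W$, it gives
\begin{equation}
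\sup_x|\E f(x+hW)-f(x)|\le C\,\omega_2(f;h), \label{dir}
\end{equation}
with $C=\frac12\E\lceil|W|\rceil^2$. This constant then enters their bands for a distribution function and its derivatives.

A general theorem of P\u alt\u anea \cite{P97,P04} gives (\ref{dir}) with $C=1+\frac12\E W^2$. Its coefficients are optimal over all positive linear operators preserving affine functions, but this does not determine the constant of a given operator. The closest work on that question is by Adell and Lekuona \cite{AL}. They estimated the constant of the Weierstrass operator, and found it exactly for convex functions and for a class of piecewise linear functions. Sharp second modulus estimates of integrals against certain kernels, with applications to Jackson-type inequalities, are due to Vinogradov \cite{V}.

Our purpose is to find out how far (\ref{dil}), (\ref{dir}), and the resulting bias term can be improved, with no shape restriction on $f$.

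In Section \ref{s2}, we construct two test functions, a staircase and a periodic perturbation of a parabola. In Section \ref{s3}, we show that the staircase is extremal for the Weierstrass operator and for the Steklov operators of order $m\le4$. This yields their best constants. The perturbed parabola is asymptotically extremal as $m\to\infty$, and we find the exact order of the remainder. For an individual $m\ge5$, we only give bounds.

Section \ref{s4} deals with (\ref{dil}). For every $a>0$, the best constant valid on all intervals is the value of a gambling problem. For large $a$, its excess over $a^2$ approaches an explicit periodic and nowhere differentiable function, whose maximum is $10/9$. This asymptotic formula also holds on the whole line.

In Section \ref{s5}, we prove that the best constant in (\ref{dir}) is the exact threshold for the validity of bands of the form given in \cite{AAS}. The longer proofs are collected in the Appendix.

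\section{Weierstrass-type operators and test functions}\label{s2}

Let $\N$ be the set of positive integers and $\N_0=\N\cup\{0\}$. We write $\|\cdot\|$ for the supremum norm on $\R$, $\{x\}$ for the fractional part of $x$, and
\[
d(x)=\operatorname{dist}(x,\Z),\qquad w(s)=2s-s^2,\qquad \nabla_tf(x)=f(x+t)-2f(x)+f(x-t).
\]
For an interval $I$ and $h>0$, set
\[
\omega_2(f,I;h)=\sup\{|\nabla_tf(x)|:\ 0\le t\le h,\ [x-t,x+t]\subseteq I\},\qquad \omega_2(f;h)=\omega_2(f,\R;h).
\]
Let $\F$ be the set of continuous functions on $\R$ with $\omega_2(f;1)\le1$. They grow at most quadratically. If $W$ is symmetric with finite variance, define
\begin{equation}
C(W)=\sup_{f\in\F}\,\bigl(\E f(W)-f(0)\bigr). \label{defC}
\end{equation}
By symmetrization, it suffices to consider even functions with $f(0)=0$. We call these functions \emph{normalized}. They satisfy $f\le1/2$ on $[-1,1]$.

Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, let $S_m=\xi_1+\dots+\xi_m$, and let $Z$ be standard normal. The Weierstrass operator is $\E f(x+hZ)$, and the Steklov operator of order $m$ is $L_{m,h}(f;x)=\E f(x+hS_m)$. We write $C_m=C(S_m)$. The operators $D_{m,k,h}$ of \cite{AAS}, $0\le k<m$, correspond to $W_{m,k}=T_k+S_{m-k}$, where $T_k$ is independent of $S_{m-k}$ and
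\[
P(T_k=2j-k)=\binom kj^2\Big/\binom{2k}k,\quad j=0,\dots,k.
\]
As computed there, $\E W_{m,k}^2=k^2/(2k-1)+(m-k)/3$.

We will use the classical Steklov mean $\bar f(x)=\int_{-1}^1(1-|t|)f(x+t)\,dt$. Since $\bar f''=\nabla_1f$ and $\bar f-f=\int_0^1(1-t)\nabla_tf\,dt$, we have
\begin{equation}
\|\bar f''\|\le1,\qquad\|\bar f-f\|\le1/2,\qquad f\in\F. \label{stek}
\end{equation}

\begin{lem}\label{smooth}
Let $k\in\N_0$ and $c<C(W)$. There is an infinitely differentiable function $u$ with compact support such that $u^{(k)}\in\F$ and $\E u^{(k)}(W)-u^{(k)}(0)>c$.
\end{lem}

The proof is in the Appendix. By translation and scaling, it follows that, for each $h>0$, $C(W)$ is the least constant for which (\ref{dir}) holds for all bounded continuous $f$.

The next lemma is a form of P\u alt\u anea's estimate \cite{P97}.

\begin{lem}\label{pal}
Let $U$ be bounded on $[-a,a]$, with $U(\pm a)=0$ and
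\begin{equation}
U(x)\le1-t^2+\frac{U(x+t)+U(x-t)}2,\qquad 0\le t\le\min(1,a-|x|). \label{sub}
\end{equation}
Then $U\le2$.
\end{lem}

\begin{proof}
Let $M=\sup U$. If $a-|x|\le1$, the choice $t=a-|x|$ gives $U(x)\le1+M/2$. By the case $t=1$, $U$ is convex along every progression of step one, so this bound extends to all $x$. Hence $M\le1+M/2$.
\end{proof}

If $f$ is bounded on $[-a,a]$, $\omega_2(f,[-a,a];1)\le1$, and $l$ is the affine function agreeing with $f$ at $\pm a$, the lemma applies to
\begin{equation}
U(x)=2(l(x)-f(x))-(a^2-x^2),\qquad\text{for which}\quad U(0)=\nabla_af(0)-a^2. \label{defU}
\end{equation}
In particular, a normalized $f\in\F$ satisfies
\begin{equation}
f(x)\le1+x^2/2,\qquad x\in\R. \label{grow}
\end{equation}

Our two test functions are
\[
\phi(x)=\lceil|x|\rceil-\frac12\quad(x\ne0),\qquad\phi(0)=0,\qquad\qquad\psi(x)=\frac{x^2+w(d(x))}2.
\]

\begin{prop}\label{test}
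The function $\phi$ is a pointwise limit of functions $\phi_\eta\in\F$ with $0\le\phi_\eta\le\phi$. The function $\psi$ belongs to $\F$. More precisely,
\begin{equation}
\frac32\ge1-\nabla_t\psi(x)\ge
\begin{cases}\min(1,\,1-2t+2d(x)),&0\le t\le1/2,\\ 2\min(1-t,\,d(x)),&1/2\le t\le1.\end{cases} \label{slack}
\end{equation}
Consequently, $C(W)\ge\max(\E\phi(W),\E\psi(W))$.
\end{prop}

\begin{proof}
Let $0\le t\le1$, $\eta>0$, and $g(x)=\sum_{j\ge1}1_{\{|x|>j+2\eta\}}$. The increments $g(x+t)-g(x)$ and $g(x)-g(x-t)$ lie in $\{-1,0,1\}$. They cannot have opposite signs, because upward and downward jumps are more than two units apart. Thus $g_\eta(x)=\E g(x+\eta\xi)$ belongs to $\F$. It is nonnegative and vanishes on $[-1-\eta,1+\eta]$.

Put $v(x)=\frac12\min(1,|x|/\eta)$ and $\phi_\eta=g_\eta+v$. If $|x|<\eta$, then $\nabla_tg_\eta(x)=0$ and $|\nabla_tv(x)|\le1$. If $\eta\le|x|\le1+\eta$, then $\nabla_tg_\eta(x)\in[0,1]$ and $\nabla_tv(x)\in[-1,0]$. Otherwise, $\nabla_tv(x)=0$. Hence $\phi_\eta\in\F$. Clearly, $0\le\phi_\eta\le\phi$ and $\phi_\eta\to\phi$, as $\eta\to0$.

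Let $s=d(t)$. The function $w(d(x))/2$ has period one and second derivative $-1$ off $\frac12\Z$. Its slope jumps by $2$ at the integers and by $-1$ at the half-integers. Therefore,
\[
\nabla_t\psi(x)=t^2-s^2+2(s-d(x))_+-(s-d(x+1/2))_+.
\]
Since $t^2-s^2$ equals $0$ for $t\le1/2$ and $1-2s$ for $t\ge1/2$, we get (\ref{slack}).
\end{proof}

\section{Best constants for Weierstrass and Steklov operators}\label{s3}

The staircase is extremal whenever $W$ is log-concave and sufficiently concentrated.

\begin{thm}\label{exact}
Let $W$ have an even log-concave density, and assume that $G(x)=P(W>x)$ satisfies
\begin{gather}
G(2.04)+G(3)\le G(2),\qquad G(2.54)+G(3)\le0.46\,G(2),\label{c1}\\
G(1.19)+G(2)\le G(1),\label{c2}\\
G(0.385)+G(1.615)+G(2)\le1/2,\qquad G(0.81)+G(1)\le1/2.\label{c3}
\end{gather}
Then,
\[
C(\sigma W)=\E\phi(\sigma W)=\frac12+\sum_{j\ge1}P(\sigma|W|>j),\qquad0<\sigma\le1.
\]
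\end{thm}

\begin{cor}\label{values}
The conclusion of Theorem \ref{exact} holds for $W=Z$ and for $W=S_m$, $m\le4$. In particular,
\[
C(Z)=0.86557\ldots,\qquad C_1=\frac12,\qquad C_2=\frac34,\qquad C_3=\frac78,\qquad C_4=\frac{95}{96}.
\]
\end{cor}

\begin{proof}
All these laws are log-concave, and
\[
P(S_m>x)=\frac1{2^mm!}\sum_{j=0}^m(-1)^j\binom mj(m-2j-x)_+^m.
\]
Conditions (\ref{c1})--(\ref{c3}) are obvious for $S_1$. In the other cases, they can be read from the following values of $G$. The zeros are exact, and the other entries are rounded to four decimals.
\begin{center}\small
\begin{tabular}{c|ccccccccc}
$x$&0.385&0.81&1&1.19&1.615&2&2.04&2.54&3\\\hline
$S_2$&.3260&.1770&.1250&.0820&.0185&0&0&0&0\\
$S_3$&.3580&.2184&.1667&.1235&.0553&.0208&.0184&.0020&0\\
$S_4$&.3739&.2488&.2005&.1579&.0840&.0417&.0384&.0118&.0026\\
$Z$&.3501&.2090&.1587&.1170&.0532&.0228&.0207&.0055&.0013
\end{tabular}
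\end{center}
Thus $C_2=\frac12+\frac14$, $C_3=\frac12+\frac13+\frac1{24}$, and $C_4=\frac12+\frac{77}{192}+\frac1{12}+\frac1{192}$.
\end{proof}

For $m=1,2,3,4$, the constants in \cite[Proposition 2.3]{AAS} are $1/2$, $7/8$, $53/48$, and $85/64$, so only the first one is sharp. The value of $C(Z)$ removes the restrictions on $f$ under which exact constants were obtained in \cite{AL}.

When $W$ is spread out, $\psi$ is nearly extremal, and the error depends on the tails of $W$.

\begin{thm}\label{wide}
Let $W$ have finite variance and an even density $p$, nonincreasing on $[0,\infty)$, with $p(0)\le1/2$.
\begin{enumerate}
\item[(a)] If $N\in\N$ and $\E(|W|-N)_+\le1/32$, then $C(W)\ge\E\psi(W)+1/(512N)$.
\item[(b)] If $\ell>0$ and $\E(|W|-\ell-1)_+\ge3$, then $C(W)\le\E\psi(W)+3/(2\ell)$.
\end{enumerate}
\end{thm}

We write $x\asymp y$ if $x/y$ eventually lies between two positive absolute constants.

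\begin{cor}\label{asym}
As $m\to\infty$, we have uniformly in $0\le k<m$
\[
C(W_{m,k})-\frac12\E W_{m,k}^2-\frac5{24}\asymp\frac1{\sqrt{m\log m}}.
\]
In particular, $C_m-m/6-5/24\asymp(m\log m)^{-1/2}$. Also,
\[
C(\sigma Z)-\frac{\sigma^2}2-\frac5{24}\asymp\frac1{\sigma\sqrt{\log\sigma}},\qquad\sigma\to\infty.
\]
\end{cor}

\begin{proof}
The density of $T_k+\xi$ is even, unimodal, and bounded by $1/2$. Convolution with the law of $\xi$ preserves these properties, so Theorem \ref{wide} applies to $W=W_{m,k}$. Since $\{W\}$ is uniform,
\begin{equation}
\E\psi(W)-\frac12\E W^2=\int_0^{1/2}w(s)\,ds=\frac5{24}. \label{524}
\end{equation}
The variable $T_k$ is the sum of $k$ draws without replacement from $k$ values $1$ and $k$ values $-1$. By Hoeffding's comparison with sampling with replacement \cite[Theorem 4]{H}, $\E e^{tW}\le e^{mt^2/2}$. Hence $\E(|W|-N)_+\le(2m/N)e^{-N^2/2m}$, and part (a) applies with $N=\lceil\sqrt{2m\log m}\,\rceil$ for large $m$.

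At least one of $k$ and $m-k$ is not less than $m/2$. Let $Y$ be the corresponding summand of $W$. By symmetry, $P(W>x)\ge P(Y>x)/2$. Moreover, for an absolute constant $K$ and large $m$,
\[
P(Y>x)\ge e^{-Kx^2/m},\qquad\sqrt m\le x\le\sqrt{m\log m}.
\]
This follows from Stirling's formula for $T_k$. For $S_{m-k}$, it follows from Cram\'er's theorem \cite[XVI.7]{Fe}, by which the tail is equivalent to the normal one in this range. Thus, if $\ell=c\sqrt{m\log m}$ with $c>0$ small, then $P(W>2\ell)\ge m^{-1/4}$ for large $m$, and part (b) applies.

For $\sigma Z$, a Fourier expansion gives (\ref{524}) with an error $O(e^{-2\pi^2\sigma^2})$. It remains to take $N=\lceil2\sigma\sqrt{\log\sigma}\,\rceil$ and $\ell=\sigma\sqrt{\log\sigma}$.
\end{proof}

The constant of \cite{AAS} exceeds $m/6$ by a quantity of order $\sqrt m$, and that of \cite{P97} exceeds it by $1$. For every $m\ge2$, we have
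\begin{equation}
\frac m6+\frac5{24}<C_m\le\frac m6+\frac5{12}. \label{allm}
\end{equation}
The lower bound comes from Theorem \ref{wide}(a) and (\ref{524}). The upper bound is a direct consequence of the classical estimates (\ref{stek}), because $\E f(S_m)=\E\bar f(Y)$ for a symmetric $Y$ with variance $m/3-1/6$. Since $\E\phi(S_6)=1.184\ldots<29/24$, the staircase is not extremal for $m=6$. We do not know whether it is extremal for $m=5$.

\begin{rem}
If $|W|\le m$, the proofs of the upper bounds in Theorems \ref{exact} and \ref{wide} only require that $f$ be bounded and measurable on $[-m,m]$, with $\omega_2(f,[-m,m];1)\le1$. Hence, the results above for $S_m$ and $W_{m,k}$ in Corollaries \ref{values} and \ref{asym} also hold for the local estimate in \cite[Proposition 2.3]{AAS}, which allows jumps and is used there for confidence intervals.
\end{rem}

\section{Dilations of the second modulus}\label{s4}

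For $a>0$, let $\Lambda(a)$ be the least constant such that
\[
\omega_2(f,I;ah)\le\Lambda(a)\,\omega_2(f,I;h)
\]
for all bounded continuous $f$, all intervals $I$, and all $h>0$. Let $\Lambda_\R(a)\le\Lambda(a)$ be the least constant for $I=\R$.

Consider the following game. A player starts with fortune $0$. In each round, she chooses a stake $t\in[0,1]$, depending on the previous outcomes, and wins or loses $t$ with probability $1/2$. Her fortune must stay in $[-a,a]$, and the game ends when it equals $a$ or $-a$.

\begin{thm}\label{game}
For every $a>0$, $\Lambda(a)$ is the minimum, over all strategies, of the expected number of rounds of this game.
\end{thm}

The game is fair red-and-black with a house limit (see Dubins and Savage \cite{DS} and Schweinsberg \cite{Sch}, where the objective is the probability of winning). The usual martingale argument shows that each strategy bounds $\Lambda(a)$ from above. The converse is less evident, because dynamic programming controls second differences from one side, whereas $\omega_2$ involves both. We show that the other side holds automatically.

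\begin{cor}
We have $\Lambda(j+1/2)=j^2+j+1$ for $j\in\N_0$, and $\Lambda(a)=3$ for $1<a\le3/2$.
\end{cor}

\begin{proof}
For $a=j+1/2$, a stake $1/2$ followed by unit stakes takes $1+j(j+1)$ rounds on average. Also, $\Lambda$ is nondecreasing, and $\Lambda(a)\ge2\max(\phi(a),\psi(a))$ by Proposition \ref{test}.
\end{proof}

Takagi's function is $\tau(x)=\sum_{i\ge0}2^{-i}d(2^ix)$. Define
\begin{equation}
\Theta(x)=2\tau(x)-\{x\}(1-\{x\})=\sum_{i\ge0}2^{-i}w(d(2^ix)). \label{theta}
\end{equation}
The two expressions agree, since both are bounded solutions of $\Theta(x)=w(d(x))+\Theta(2x)/2$.

\begin{thm}\label{takagi}
As $a\to\infty$, both $\Lambda(a)$ and $\Lambda_\R(a)$ are equal to
\[
a^2+\Theta(a)+O\left(\frac{\log a}a\right).
\]
In particular, $\limsup_{a\to\infty}(\Lambda(a)-a^2)=\Theta(1/3)=10/9$.
\end{thm}

For comparison, (\ref{dil}) allows an excess over $a^2$ of up to $2a+1$, and P\u alt\u anea's estimate allows an excess of $2$.

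Takagi's function entered the theory of approximately midconvex functions through H\'azy and P\'ales \cite{HP}. Our lower bound uses the inequality, proved in that context by Boros \cite{B},
\begin{equation}
\tau\Bigl(\frac{x+y}2\Bigr)\le\frac{\tau(x)+\tau(y)}2+\frac{|x-y|}2,\qquad x,y\in\R. \label{boros}
\end{equation}

\section{Confidence bands for $F^{(k)}$}\label{s5}

Let $\hat F_n$ be the empirical distribution function of $n$ independent observations from $F$. Fix $0<\alpha<1$ and $k\in\N_0$, and put $t_\alpha=\sqrt{2\log(2/\alpha)}$. The band of \cite[Theorem 4.1]{AAS} with bias term $c\,\omega_2(F^{(k)};h)$ has coverage probability
\[
\pi_c(F,n,h)=P\left(\bigl\|L_{k+1,h}^{(k)}(\hat F_n;\cdot)-F^{(k)}\bigr\|\le\frac{t_\alpha}{2h^k\sqrt n}+c\,\omega_2(F^{(k)};h)\right).
\]

\begin{thm}\label{band}
If $c\ge C_{k+1}$ and $F^{(k)}$ is bounded and uniformly continuous, then $\pi_c(F,n,h)\ge1-\alpha$ for all $n$ and $h$. On the other hand, there exist a distribution function $F$ with $k+1$ bounded continuous derivatives and bandwidths $h_i\to0$ such that
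\[
\pi_c(F,n_i,h_i)\to0,\qquad\text{whenever }0\le c<C_{k+1}\text{ and }n_ih_i^{2k+3}\to\infty.
\]
\end{thm}

\begin{proof}
As in \cite{AAS}, the error is the sum of the bias $L_{k+1,h}(F^{(k)};\cdot)-F^{(k)}$ and a random term. The latter is $(2h)^{-k}$ times a $k$th difference of $L_{1,h}(\hat F_n-F;\cdot)$, so its norm is at most $h^{-k}\|\hat F_n-F\|$. The first assertion follows from (\ref{defC}) and Massart's inequality \cite{M},
\[
P(\|\hat F_n-F\|>\delta)\le2e^{-2n\delta^2}.
\]

By Lemma \ref{smooth}, there are smooth compactly supported functions $u_i$ with $u_i^{(k)}\in\F$ and $\E u_i^{(k)}(S_{k+1})-u_i^{(k)}(0)\to C_{k+1}$. Let $F_0$ be the standard normal distribution function, and set
\[
F=F_0+\sum_{i\ge1}F_i,\qquad F_i(x)=h_i^{k+3/2}u_i(x/h_i).
\]
Starting from $h_0=1$, choose $h_i\le h_{i-1}/2$ so small that $F_i$ is supported in $[-1,1]$ and
\[
\max_{0\le j\le k+1}\|F_i^{(j)}\|\le\frac{2^{-i}h_{i-1}^2}{10},\qquad h_i^{1/2}\Bigl\|\sum_{l=0}^{i-1}F_l^{(k+2)}\Bigr\|\le\frac1i.
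\]
Since $F_0'>1/10$ on $[-1,1]$, $F$ is a distribution function with the stated smoothness. Considering separately the terms before and after the $i$th one, we get
\[
\omega_2\bigl(F^{(k)}-F_i^{(k)};h_i\bigr)\le h_i^{3/2}/i+h_i^2=o(h_i^{3/2}).
\]
Thus $\omega_2(F^{(k)};h_i)\le(1+o(1))h_i^{3/2}$, whereas the bias at $0$ is $(C_{k+1}+o(1))h_i^{3/2}$. Finally, $h_i^{-k}n_i^{-1/2}=o(h_i^{3/2})$, so the random term is $o(h_i^{3/2})$ in probability. The result follows.
\end{proof}

The explicit bands in \cite{AAS} use $c=\frac12(1+\sqrt{(k+1)/3})^2$. For the density and its first two derivatives, this is about $1.65$, $2$, and $2.32$. By Theorem \ref{band}, these numbers can be lowered to $3/4$, $7/8$, and $95/96$, and no further. This optimality refers to the estimator and the form of band specified above.

\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{smooth}]
Take $f\in\F$ with $\E f(W)-f(0)>c$. After convolution with a narrow smooth density of compact support, we may assume that $f$ is smooth. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ off $[-2,2]$. Put $\chi_R(x)=\chi(x/R)$.

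Let $v_R''=\chi_R\bar f''$, with $v_R=\bar f$ near $0$, and let $f_R=v_R+\chi_R(f-\bar f)$. By (\ref{stek}),
\[
\nabla_tf_R(x)=\chi_R(x)\nabla_tf(x)+O(1/R),
\]
uniformly in $x$ and $t\in[0,1]$. Also, $f_R=f$ on $[-R,R]$, and $f_R(x)=O(1+x^2)$ uniformly in $R$. By dominated convergence, we may replace $f$ by $f_R/(1+O(1/R))$ for a large $R$. So we assume that $f$ is affine near $\infty$ and near $-\infty$.

Let $g^{(k)}=f$ and $u=\chi_Rg$. For large $R$ and $R\le|x|\le2R$, we have $g^{(k+2)}(x)=0$ and $g^{(j)}(x)=O(R^{k+1-j})$, $j\le k+1$. By Leibniz's rule, $\|u^{(k+2)}-f''\|=O(1/R)$ and $u^{(k)}(x)=O(1+|x|)$, uniformly in $R$. Since $u^{(k)}=f$ on $[-R,R]$, it remains to take $R$ large and divide by $1+O(1/R)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exact}]
By Proposition \ref{test}, only the upper bound is needed. We will move the mass of $W$ towards the origin, one unit interval at a time, using only triples of points at which $\nabla_t\phi=1$.

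Let $p$ be the density of $W$. Its hazard rate $p/G$ is nondecreasing by log-concavity. Multiplying $W$ by $\sigma\le1$, or conditioning it on $|W|\le R$, can only increase the hazard rate on $[0,\infty)$. Both operations therefore preserve the hypotheses. By dominated convergence, we may assume that $\sigma=1$ and that $W$ is bounded.

Put $y_1=0.19$, $y_j=0.04$ for $j\ge2$, and $s_j=(0.96-y_j)/2$. From (\ref{c1}), (\ref{c2}), and the monotonicity of the hazard rate,
\begin{align}
G(j+y_j)+G(j+1)&\le G(j),\qquad j\ge1,\label{h1}\\
G(j+0.54)+G(j+1)&\le0.46\,G(j),\qquad j\ge2.\label{h2}
\end{align}
Let $f\in\F$ be normalized and $e=f-\phi$. Then $e\le0$ on $(0,1]$, and we must show that $\int_0^\infty ep\le0$. For $j\in\N_0$ and $0<y\le z<1$, we have
\begin{equation}
e(j+2-z)+e(j+y)\le2e\Bigl(j+1-\frac{z-y}2\Bigr). \label{pair}
\end{equation}
Indeed, the three points form a progression of step less than one, on which the second difference of $\phi$ is $1$.

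We claim that, for each $j\ge1$, there is a measure $\mu_j$ on $(0,1)$ of total mass $G(j)$ such that
\begin{gather}
\int_j^\infty ep\le\int e(j+1-z)\,\mu_j(dz),\label{i1}\\
\mu_j((0,z])\le B_j(z):=G(j+1-z)-G(j+1)+2G(j+1)\min(1,z/s_j),\quad 0<z<1.\label{i2}
\end{gather}
Since $G$ is convex on $[0,\infty)$, $B_j$ is convex on $[0,s_j]$ and on $[s_j,1]$, with $B_j(0)=0$. For $j\ge2$, we have $s_j=0.46$, and (\ref{h1})--(\ref{h2}) say that $B_j(0.96)\le G(j)$ and $B_j(0.46)\le0.46\,G(j)$. As the total mass is $G(j)$, (\ref{i2}) thus implies
\begin{equation}
\mu_j((0,z])\le G(j)z/0.96,\qquad0<z<1,\quad j\ge2. \label{i3}
\end{equation}

We prove the claim by downward induction. If $G(j+1)=0$, take $\mu_j(dz)=p(j+1-z)\,dz$. Otherwise, let $M=G(j+1)$, and let $z(u)$, $0<u<1$, be the quantile function of $\mu_{j+1}/M$. By (\ref{i3}), $z(u)\ge0.96u$. Define $y(u)$ by
\[
G(j)-G(j+y(u))=Mu,\qquad0<u\le1.
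\]
The convexity of $G$ and (\ref{h1}) give $0<y(u)\le y_ju$. Therefore,
\[
\zeta(u):=\frac{z(u)-y(u)}2\ge s_ju.
\]
Integrating (\ref{pair}) along $(y(u),z(u))$ and using (\ref{i1}) for $j+1$, we obtain
\[
\int_{j+1}^\infty ep+\int_j^{j+y(1)}ep\le2M\int_0^1e(j+1-\zeta(u))\,du.
\]
Let $\mu_j$ be the sum of $p(j+1-z)1_{(0,1-y(1))}(z)\,dz$ and the image of $2M\,du$ under $\zeta$. Its mass is $(G(j)-2M)+2M=G(j)$, and it satisfies (\ref{i1}) and (\ref{i2}). This proves the claim.

If $G(1)=0$, the theorem is clear. Otherwise, note that $s_1=0.385$. By (\ref{c2}) and (\ref{c3}), the inequality $B_1(z)\le1/2-G(z)$ holds at $z=0$, $0.385$, and $0.81$. Its right-hand side is concave, so it holds on $[0,0.81]$. Since $\mu_1$ has mass $G(1)\le1/2-G(0.81)$, we conclude that
\[
\mu_1((0,z])\le1/2-G(z),\qquad0<z<1.
\]
Let $z(u)$ be the quantile function of $\mu_1/G(1)$, and define $y(u)$ by $1/2-G(y(u))=G(1)u$. Then $0<y(u)\le z(u)$. From (\ref{pair}) with $j=0$, (\ref{i1}), and $e\le0$ on $(0,1]$, we get
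\[
\int_1^\infty ep+\int_0^{y(1)}ep\le0.
\]
The integral over $(y(1),1]$ is also nonpositive, which finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{wide}]
For an even function $g$ with $\E|g(W)|<\infty$, we have
\begin{equation}
\E g(W)=2\int_{1/2}^1\sum_{j\in\Z}g(\theta+j)p(\theta+j)\,d\theta. \label{fold}
\end{equation}

(a) Let $a_j=-\max(-N,\min(j,N))$ and $b(\theta)=\min(\theta-1/2,1-\theta)$. Define an even continuous function $u_0$ by
\[
u_0(\pm(\theta+j))=a_jb(\theta),\qquad1/2\le\theta\le1,\quad j\in\Z,
\]
and put
\[
u=u_0-\kappa,\qquad\kappa(x)=\tfrac14\bigl((|x|-N)_++(|x|-N-1)_+\bigr).
\]
The function $u$ is Lipschitz with constant $K=N+1/2$. The only positive second difference of $(a_j)$ is at $j=N$, where it equals $1$. Hence $\nabla_1u_0(x)\le0$ unless $N\le|x|\le N+1$, in which case $\nabla_1u_0(x)\le1/4\le\nabla_1\kappa(x)$. Also, $\nabla_\theta u_0(j)=(a_j+a_{-j})b(\theta)=0$. As $\kappa$ is convex,
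\[
\nabla_1u(x)\le0\quad(x\in\R),\qquad\nabla_\theta u(j)\le0\quad(j\in\Z,\ 1/2\le\theta\le1).
\]
Now $\nabla_tu(x)$ is $4K$-Lipschitz in $x$ and $2K$-Lipschitz in $t$, and vanishes at $t=0$. It follows that
\[
\nabla_tu(x)\le\begin{cases}\min\bigl(K,\,4Kd(x)+K(1-2t)\bigr),&0\le t\le1/2,\\ 4K\min(1-t,d(x)),&1/2\le t\le1.\end{cases}
\]
By (\ref{slack}), $\nabla_tu\le2K(1-\nabla_t\psi)$. Moreover, $\nabla_tu\ge-2K$ and $\nabla_t\psi\ge-1/2$. Therefore $\psi+u/(4K)\in\F$.

For $1/2\le\theta\le1$, the monotonicity of $p$ gives
\begin{align*}
\sum_{j\in\Z}a_jp(\theta+j)&\ge\sum_{j\ge1}\min(j,N)\bigl(p(j-\tfrac12)-p(j+\tfrac12)\bigr)=\sum_{j=1}^Np(j-\tfrac12)\\
&\ge\tfrac12P(\tfrac12<|W|<N+\tfrac12)\ge\tfrac12\bigl(1-\tfrac12-\tfrac1{16}\bigr),
\end{align*}
where we have used $p\le1/2$ and Markov's inequality. Since $\int_{1/2}^1b=1/16$, (\ref{fold}) yields $\E u_0(W)\ge7/256$. On the other hand, $\E\kappa(W)\le1/64$. Thus $\E u(W)\ge3/256$, and (a) follows from $4K\le6N$.

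(b) Let $f\in\F$ be normalized and $e=f-\psi$. Then $\nabla_1e\le0$, and $e\le1$ by (\ref{grow}). Fix $\theta\in[1/2,1]$. Since $\psi(\theta)=1/2$, we have $e(\theta)\le0$. A concave sequence lies below the line through two consecutive terms. Hence, with $\beta=e(\theta-1)-e(\theta)$,
\[
e(\theta+j)\le\min(-\beta j,1),\qquad j\in\Z.
\]
Let $A=-\sum_{j\in\Z}jp(\theta+j)=\sum_{j\ge1}j(p(j-\theta)-p(j+\theta))$. Then
\[
0\le A\le\sum_{j\ge1}j(p(j-1)-p(j+1))=p(0)+2\sum_{j\ge1}p(j)\le\frac32.
\]
If $\beta\le1/\ell$, then $\sum_je(\theta+j)p(\theta+j)\le\beta A\le3/(2\ell)$. If $\beta>1/\ell$, this sum is at most
\[
\beta\Bigl(A-\sum_{j\ge1}(j-1/\beta)_+\,p(j-\theta)\Bigr)\le\beta\Bigl(\frac32-\sum_{j\ge1}(j-\ell)_+\,p(j)\Bigr)\le0,
\]
because the last series is at least $\frac12\E(|W|-\ell-1)_+$. Part (b) now follows from (\ref{fold}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{game}]
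By translation and scaling,
\begin{equation}
\Lambda(a)=\sup\{\nabla_af(0):\ f\text{ continuous},\ \omega_2(f,[-a,a];1)\le1\}. \label{Lam}
\end{equation}
Steps $a'<a$ need not be considered, since $f(x)$ may be replaced by $f(a'x/a)$.

Let $X_n$ be the fortune under a strategy whose duration $\nu$ has finite mean. Then $X_\nu=\pm a$ with probability $1/2$ each. For $f$ as in (\ref{Lam}), the process $f(X_n)-n/2$, stopped at $\nu$, is a supermartingale. Hence $\nabla_af(0)\le\E\nu$, and so $\Lambda(a)\le\E\nu$.

For the converse, we let the player quit at a penalty. Let $M\ge2a$ and $Q_M(x)=M\bigl||x|-a\bigr|$, $x\in\R$. Starting from $Q_M$, iterate the monotone map
\[
V\longmapsto\min\Bigl\{Q_M(x),\ 1+\min_{0\le t\le1}\frac{V(x+t)+V(x-t)}2\Bigr\}.
\]
The iterates decrease, are $M$-Lipschitz, and are bounded below by each of $0$, $a^2-x^2$, and $M(|x|-a)$. Thus they converge locally uniformly to a continuous fixed point $V_M$, which is nondecreasing in $M$ and vanishes at $\pm a$. We have $\nabla_tV_M\ge-2$ for $t\le1$, so Lemma \ref{pal} gives
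\begin{equation}
0\le V_M(x)-(a^2-x^2)\le2,\qquad|x|\le a. \label{sand}
\end{equation}

We claim that $\nabla_tV_M(x)\le2$ whenever $t\le1$ and $[x-t,x+t]\subseteq[-a,a]$. If $V_M(x)=Q_M(x)$, this holds because $V_M\le Q_M$ and $Q_M$ is concave on $[-a,a]$. Otherwise, write $D(t)=V_M(x+t)+V_M(x-t)$, and choose $s\in[0,1]$ with $D(s)=2V_M(x)-2$. We must show that $D(t)\le D(s)+4$. If $t>s$, then (\ref{sand}) and the bound $V_M(y)\ge a^2-y^2$, $y\in\R$, give
\[
D(t)\le2(a^2-x^2-t^2)+4\le2(a^2-x^2-s^2)+4\le D(s)+4.
\]
If $t\le s$, use the stake $s-t$ at both points $x\pm t$ to obtain
\[
D(t)\le2+\tfrac12D(s)+\tfrac12D(|2t-s|).
\]
Taking the maximum over $t\in[0,s]$ gives $\max_{[0,s]}D\le D(s)+4$. The claim is proved. Hence $-V_M/2$ is admissible in (\ref{Lam}), and $V_M(0)\le\Lambda(a)$.

Let $V=\lim_{M\to\infty}V_M$. This function is finite on $[-a,a]$, by (\ref{sand}), and infinite elsewhere. Fix $|x|<a$. For large $M$, we have $V_M(x)<Q_M(x)$, so the fixed point equation is attained at some stake $s_M$. Let $s(x)$ be a limit point of $s_M$. For fixed $M'$ and large $M$,
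\[
V(x)\ge1+\tfrac12\bigl(V_{M'}(x+s_M)+V_{M'}(x-s_M)\bigr).
\]
Letting first $M\to\infty$ along a subsequence, and then $M'\to\infty$, we get
\[
V(x)\ge1+\tfrac12\bigl(V(x+s(x))+V(x-s(x))\bigr).
\]
In particular, $x\pm s(x)\in[-a,a]$. If the player stakes $s(x)$ at $x$, iteration gives $\E\min(\nu,n)\le V(0)\le\Lambda(a)$ for all $n$. This strategy therefore attains $\Lambda(a)$.
\end{proof}

The following properties of $\Theta$ are needed for Theorem \ref{takagi}.

\begin{lem}\label{lth}
The function $\Theta$ is even, subadditive, and has period one. Moreover, $0\le\Theta\le\Theta(1/3)=10/9$, $\Theta(y)=O(y\log(1/y))$ as $y\downarrow0$, and
\begin{equation}
-2(1-t^2)\le\nabla_t\Theta(x)\le2(1+t^2),\qquad x\in\R,\quad0\le t\le1. \label{two}
\end{equation}
\end{lem}

\begin{proof}
The function $d$ is even and subadditive, and $w$ is concave and increasing on $[0,1]$ with $w(0)=0$. Thus $\tau$ and $\Theta$ are even, nonnegative, and subadditive. The behavior at $0$ follows from $\Theta(y)\le2\sum_i\min(y,2^{-i})$.

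Since $d(x)+d(2x)/2\le1/2$, we have the well-known bound $\tau\le2/3=\tau(1/3)$. Hence $\Theta\le4/3-2/9=10/9$ on $[1/3,2/3]$, with equality at $1/3$. On $[0,1/3]$, $\tau(t)=t+\tau(2t)/2\le t+1/3$, so
\[
\Theta(t)\le2/3+t+t^2\le1+t^2\le10/9.
\]
This gives the maximum of $\Theta$, and shows that $\Theta(t)\le1+t^2$ on $[0,1]$. The upper bound in (\ref{two}) follows, as $\nabla_t\Theta\le2\Theta(t)$ by subadditivity.

Let $s=d(t)$. By (\ref{boros}), $\nabla_s\tau(x)\ge-2s$. By subadditivity, $\nabla_s\tau(x)\ge\tau(2x)-2\tau(x)=-2d(x)$. For $q(x)=\{x\}(1-\{x\})$, we have $\nabla_sq(x)=-2s^2+2(s-d(x))_+$. Therefore,
\[
\nabla_t\Theta(x)=\nabla_s\Theta(x)\ge-4\min(s,d(x))+2s^2-2(s-d(x))_+\ge-2w(s).
\]
Finally, $w(s)=1-(1-s)^2\le1-t^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{takagi}]
Let $a$ be large. We first bound $\Lambda(a)$ from above. Let $f$ be as in (\ref{Lam}), let $U$ be given by (\ref{defU}), and put $n=\lceil\log_2a\rceil$. Assign the cost $1-t^2$ to a round with stake $t$. By (\ref{sub}), Lemma \ref{pal}, and optional stopping, any strategy stopped after an almost surely finite time satisfies
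\begin{equation}
\nabla_af(0)-a^2=U(0)\le\E(\text{total cost})+2P(\text{final fortune}\ne\pm a). \label{cost}
\end{equation}
We use three stages. First, play unit stakes until the fortune $X$ has absolute value $\lfloor a\rfloor-n$. We describe the continuation for $X>0$, the other case being symmetric.

Second, play $n$ rounds with stake $1-d(X-a)$. Each costs $w(d(X-a))$. Modulo one, one outcome sends $X-a$ to $0$ and the other doubles it. Thus, after $i$ of these rounds, $X-a\equiv-2^ia$ on an event of probability $2^{-i}$, and $X-a\in\Z$ otherwise. By (\ref{theta}), the expected cost is at most $\Theta(a)$. During this stage, $a-2n-1\le X\le a$.

Third, stop if $X-a\notin\Z$. Otherwise, play unit stakes until $X=a$ or $X<1-a$. Since $a-X$ is a nonnegative martingale, the latter case has probability at most $(2n+1)/(2a-1)$.

Unit stakes cost nothing, so (\ref{cost}) gives
\[
\Lambda(a)\le a^2+\Theta(a)+2^{1-n}+\frac{2(2n+1)}{2a-1}.
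\]

We now bound $\Lambda_\R(a)$ from below. Let $\Theta_a(x)=\E\Theta(x+\xi/a)$. This function is even, has period one, takes values in $[0,10/9]$, and satisfies (\ref{two}). Since $|\Theta(x+y)-\Theta(x)|\le\Theta(y)$, Lemma \ref{lth} shows that
\[
\|\Theta_a-\Theta\|=O(a^{-1}\log a),\qquad K:=\|\Theta_a'\|\le\tfrac a2\Theta(2/a)=O(\log a).
\]
We interpolate between two translates of $\Theta_a$. Put $A(x)=\Theta_a(x-a)$, $B(x)=\Theta_a(x+a)$, $H=A-B$, and
\[
\lambda(x)=\frac{(x+a)_+-(x-a)_+}{2a},\qquad\kappa(x)=\frac{(|x|-a)_+}a,\qquad g=\lambda A+(1-\lambda)B+\kappa.
\]
For $0\le t\le1$,
\begin{align*}
\nabla_tg(x)={}&\lambda(x)\nabla_tA(x)+(1-\lambda(x))\nabla_tB(x)+\bigl[H(x-t)\nabla_t\lambda(x)+\nabla_t\kappa(x)\bigr]\\
&+(\lambda(x+t)-\lambda(x))(H(x+t)-H(x-t)).
\end{align*}
As $|H|\le2$ and $2|\nabla_t\lambda|\le\nabla_t\kappa\le1/a$, the bracket lies in $[0,2/a]$. Since $H$ has period one and is $2K$-Lipschitz, the last term has absolute value at most $2Kd(t)/a\le2K(1-t^2)/a$. With $\eta=(K+1)/a$, we get from (\ref{two})
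\[
-2(1+\eta)(1-t^2)\le\nabla_tg(x)\le2(1+\eta)(1+t^2).
\]
Hence $f(x)=\frac12\bigl(x^2-g(x)/(1+\eta)\bigr)$ belongs to $\F$, and
\[
\nabla_af(0)=a^2+\frac{\Theta_a(a)-\Theta_a(0)}{1+\eta}=a^2+\Theta(a)+O\left(\frac{\log a}a\right).
\]
Lemma \ref{smooth}, with $k=0$ and $W$ uniform on $\{-a,a\}$, gives $\Lambda_\R(a)\ge\nabla_af(0)$. The last assertion of the theorem follows from Lemma \ref{lth}.
\end{proof}

\end{document}
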